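\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{encodingrule}{Rule}
\newtheorem{openproblem}{Open Problem}
\newcommand{\Lang}[1]{\text{\normalfont\textsc{#1}}}
\newcommand{\Test}{\mathrm{Test}}
\DeclareMathOperator{\poly}{poly}

\title{Black-Box Dynamic Programming Resists Quantum Acceleration:\\
Tight Query Bounds for MaxSAT of Small Pathwidth and Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic programming solves \Lang{maxsat} and \Lang{qubo} in time $2^k\poly(|\varphi|)$ on a tree decomposition of width $k$. Quantum search takes the square root of the cost of exhaustive search, and it is natural to hope that quantum hardware also accelerates the dynamic program. We rule this out in the black-box model, in which some constraints can only be evaluated, not inspected. Both classical methods and quantum search work in this model.

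For every $\varepsilon>0$ we construct black-box formulas of pathwidth $k$ and size $2^{\varepsilon k}$ whose satisfiability requires $2^{(1-\varepsilon)k}$ quantum queries. Hence no quantum algorithm makes $(2-\delta)^k\poly(|\varphi|)$ queries, for any $\delta>0$. For treewidth we obtain the bound $2^{k-O(k/\log k)}$ with formulas of size polynomial in $k$. The pathwidth construction also gives query lower bounds of $N^{1-\varepsilon}$ for reachability in acyclic graphs with $N$ edges and depth $N^{\varepsilon}$, and of $N^{d-1-\varepsilon}$ for the directed grid of side $N$ and fixed dimension $d\ge3$. The latter improves the exponent $(d+1)/2$ of Ambainis et al.\ for $d\ge 4$. The bounds use no complexity assumption. They are not time bounds for explicitly given instances.
\end{abstract}

\section{Introduction}

In \Lang{maxsat} we are given weighted clauses and look for an assignment that violates as little weight as possible. Two general methods solve the problem exactly. Exhaustive search tries the $2^n$ assignments of the $n$ variables. Dynamic programming takes time $2^k\poly(|\varphi|)$ if a tree decomposition of width $k$ is at hand. Bannach, Grover, and Hecher~\cite{BGH} connected the second method to hardware accelerators. They showed that \Lang{maxsat} is equivalent to \Lang{qubo}, the input language of quantum annealers, under reductions that change the primal treewidth by an additive constant. They concluded that the base $2$ is optimal for both problems under the strong exponential time hypothesis (SETH).

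That lower bound does not apply to the quantum devices that motivate it. Quantum search solves the problem in about $2^{n/2}$ steps~\cite{Grover,DH}, and the quantum version of SETH~\cite{BPS} only excludes bases below $\sqrt2$. This leaves a basic question: \emph{can an algorithm profit from small treewidth and from a quantum speedup at the same time?}

A superpolynomial lower bound for explicit instances would prove $\mathrm{NP}\not\subseteq\mathrm{BQP}$. We therefore use the model in which quantum search was shown to be optimal~\cite{BBBV}. A \emph{black-box formula}, such as
\[
\Phi=(x_1\vee\neg x_2)\wedge A(x_1,x_2,x_3)\wedge(\neg x_3\vee x_4)\wedge B(x_2,x_3,x_4),
\]
consists of clauses and of constraints $A,B,\dots$ with known scopes and unknown truth tables. One query evaluates one constraint on one assignment, and queries may be made in superposition. A black box counts as a clause in the primal graph, and it models a subformula into which the algorithm does not look. Dynamic programming solves black-box formulas with $O(2^k|\Phi|)$ queries, and quantum search solves them with $O(2^{n/2}|\Phi|)$ queries.

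\subsection{Contribution I: Tight Quantum Query Bounds for Pathwidth and Treewidth}

Our main result says that the two savings cannot be combined in this model, not even on path decompositions. Quantum algorithms may err with probability $1/3$ throughout.

\begin{theorem}[Main Theorem]\label{thm:path}
For every $\varepsilon>0$ and all sufficiently large $k$ there is a black-box formula of size at most $2^{\varepsilon k}$, with a path decomposition of width at most $k$, such that every quantum algorithm that decides its satisfiability makes at least $2^{(1-\varepsilon)k}$ queries.
\end{theorem}

\begin{corollary}\label{cor:maxsat}
For no $\delta>0$ does a quantum algorithm solve black-box \Lang{maxsat} with $(2-\delta)^k\poly(|\Phi|)$ queries, given a path or tree decomposition of width $k$. The same holds for approximating the minimum cost within any factor.
\end{corollary}
\begin{proof}
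With unit weights, the cost is zero exactly if the formula is satisfiable. For every constant $c$ we have $(2-\delta)^k2^{c\varepsilon k}=o(2^{(1-\varepsilon)k})$ if $\varepsilon$ is small enough.
\end{proof}

Only queries are counted. The algorithm may know the decomposition, use unlimited quantum memory, and call an exact Ising machine on any Hamiltonian whose weights it knows. Corollary~\ref{cor:anneal} extends the bound to annealers that apply the black boxes as energy terms of bounded strength. If the decomposition may branch, much smaller formulas are hard as well.

\begin{theorem}\label{thm:tree}
For all sufficiently large $k$ there is a black-box formula of size $O(k^6)$, with a tree decomposition of width at most $k$, whose satisfiability requires $2^{k-O(k/\log k)}$ quantum queries.
\end{theorem}

\subsection{Contribution II: New Bounds for Directed Reachability}

A standard abstraction of dynamic programming is reachability in an unknown subgraph of a known acyclic graph, where a query asks whether an edge is present~\cite{A19,A20}. The \emph{directed grid} $\{0,\dots,N\}^d$ has an edge from each point to every point obtained by increasing one coordinate by one.

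\begin{theorem}\label{thm:reach}
Fix $\varepsilon>0$ and $d\ge3$, and let $N$ be sufficiently large.
\begin{enumerate}
\item There is an acyclic graph with at most $N$ edges, depth at most $N^\varepsilon$, and vertices $s,t$, in which deciding whether a subgraph contains a directed $s$-$t$ path requires $N^{1-\varepsilon}$ quantum queries.
\item Deciding whether a subgraph of the directed grid $\{0,\dots,N\}^d$ contains a path from $(0,\dots,0)$ to $(N,\dots,N)$ requires $N^{d-1-\varepsilon}$ quantum queries.
\end{enumerate}
\end{theorem}

Directions are essential in Item~1. In an undirected graph with $N$ edges, $O(\sqrt{ND})$ queries distinguish a path of length at most $D$ from the absence of any path~\cite{BR,JJKP}. For Item~2, Ambainis et al.~\cite{A20} proved the lower bound $N^{(d+1)/2-\varepsilon}$, and the trivial upper bound is $O(N^d)$.

\subsection{Related Work}

Ambainis et al.~\cite{A19} accelerated dynamic programming over subsets from $2^n$ to $1.817^n$, up to polynomial factors. Their ideas were used to \emph{compute} treewidth~\cite{KPV} and to obtain time-space tradeoffs~\cite{CVZZ}; see~\cite{Survey} for a survey. Theorem~\ref{thm:reach} shows that such a polynomial speedup does not exist for all shallow state graphs. For formulas of treedepth $t$, satisfiability is an \textsc{and}-\textsc{or} formula with $O(2^t|\Phi|)$ leaves, so a quadratic speedup follows from~\cite{Reichardt}. For black-box formulas of width $k$ and size $2^{o(k)}$, we know of no earlier lower bound beyond $2^{k/2+o(k)}$, whose exponent comes from unordered search~\cite{BBBV}. Classically, the optimality of the base $2$ for pathwidth is studied as a hypothesis of its own~\cite{Lampis}. Our last step, from programs to formulas, follows Iwata and Yoshida~\cite{IY}.

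The closest technical work is the hardness amplification of Bun and Thaler~\cite{BT} and of Sherstov~\cite{Sherstov}. They construct functions of $n$ bits with small certificates and approximate degree $n^{1-\delta}$. We take from them the plan of re-encoding the input repeatedly, so that each round raises the degree. Their theorems do not bound the number of states needed to verify a certificate, and for us this number must stay nearly linear in the degree. We also use the secret-sharing view of approximate degree~\cite{BIVW}, the truncation of bounded polynomials by coefficient estimates (as in~\cite{Robust}), and limited independence from expanders~\cite{Siegel}. The new ingredient is the encoding of Section~\ref{sec:path}, whose nested verification needs almost no memory beyond one table index.

\subsection{Structure of this Article}

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:path} proves Theorem~\ref{thm:path} through two \emph{encoding rules}, a program that reads the encoded data, and a proof that low-degree polynomials cannot read it. Section~\ref{sec:tree} proves Theorem~\ref{thm:tree} with a simpler rule. Section~\ref{sec:apps} treats reachability and annealing.

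\section{Preliminaries}\label{sec:prelim}

Logarithms are binary. We fix $n=2^w$ and identify $[n]$ with $\{0,1\}^w$. A \emph{table} is a map $[n]\to\{0,1\}$.

\subsection{Structural Graph Theory for Black-Box Formulas}

The size $|\Phi|$ is the total length of all clauses and scopes. The \emph{primal graph} joins two variables if they share a clause or a scope. A \emph{tree decomposition} assigns bags of variables to the nodes of a tree, so that every edge lies in a bag and the bags containing any one variable form a nonempty subtree. Its \emph{width} is the largest bag size minus one. In a \emph{path decomposition} the tree is a path.

The next fact lets us permute the assignments of a bag without enlarging it much.

\begin{fact}[Bene\v{s} networks \cite{Benes}]\label{fact:benes}
Every permutation of $\{0,1\}^w$ is a composition of $2w-1$ \emph{flips}, that is, maps $v_j\leftarrow v_j\oplus f(v)$ in which $f$ does not depend on $v_j$.
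\end{fact}

In our formulas the functions $f$ are black boxes with fixed truth tables, which may be revealed to the algorithm.

\subsection{Polynomials}

For a real function $p$ of finitely many bits, let $\|p\|=\max|p|$. A \emph{character} is a function $(-1)^{\sum_{i\in S}z_i}$, and every $p$ is a unique linear combination of characters.

We call a decision problem \emph{$T$-hard} if there are two input distributions with the following properties. The first gives only no-instances. The second gives a yes-instance with probability at least $0.99$. For every polynomial $p$ of degree at most $T$ with $\|p\|\le1$, the two expectations of $p$ differ by at most $0.1$.

The acceptance probability of a quantum algorithm with $q$ queries is a polynomial of degree at most $2q$~\cite{BBCMW}. Since $0.99\cdot\frac23-\frac13>0.1$, a $T$-hard problem requires more than $T/2$ queries. Hardness is preserved by \emph{projections}, that is, reductions in which every new input bit is a constant, an old bit, or the negation of an old bit.

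\begin{fact}[Markov brothers' inequality \cite{Rivlin}]\label{fact:markov}
If a univariate polynomial $f$ of degree at most $D$ satisfies $|f|\le M$ on $[0,1]$, then $|f^{(j)}|\le M\,2^jD^{2j}/(1\cdot3\cdots(2j-1))$ on $[0,1]$ for all $j\geq1$.
\end{fact}

\begin{lemma}\label{lem:trunc}
Let $f(t)=\sum_ja_j(t-t_0)^j$ with $t_0\in[0,1]$ have degree at most $\Lambda(J+1)$, where $J\ge0$ is an integer, and let $|f|\le M$ on $[0,1]$. If $|t-t_0|\le\rho/(e\Lambda)^2$ and $\rho\le1/2$, then
\[
\Big|f(t)-\sum_{j\le J}a_j(t-t_0)^j\Big|\le2M\rho^{J+1}.
\]
\end{lemma}
\begin{proof}
Put $D=\Lambda(J+1)$. Fact~\ref{fact:markov} gives $|a_j|\le M(2D)^{2j}/(2j)!\le M(eD/j)^{2j}$. For $j>J$ this is at most $M(e\Lambda)^{2j}$, so the $j$th term has absolute value at most $M\rho^j$.
\end{proof}

\section{From Hidden Tables to Formulas of Small Pathwidth}\label{sec:path}

A \emph{program} has a single register $v\in[n]$. It is a directed acyclic multigraph with a start node and an end node. Every edge carries one of two kinds of instruction:
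\begin{itemize}
\item an \emph{assertion} $z(v)=b$, for an input table $z$ and a fixed bit $b$;
\item a \emph{move} $v\leftarrow\sigma(v)$, for a fixed permutation $\sigma$ of $[n]$.
\end{itemize}
A \emph{run} is a path from start to end, together with an initial register value, on which all assertions hold. The program \emph{accepts} its input tables if it has a run. Its \emph{size} is its number of edges.

\begin{theorem}\label{thm:program}
For every $\varepsilon>0$ there is a $c_\varepsilon>0$ such that for all sufficiently large $w$ there is a program of size at most $2^{\varepsilon w}$ whose acceptance problem is $c_\varepsilon2^w$-hard.
\end{theorem}

The idea is to hide every bit of a table in a small search problem, to hide the bits of these search problems in the same way, and so on. A naive verifier would have to remember all its pending guesses, and quantum search over its states would then succeed. Our verifier walks along an edge of a graph to the guessed position and forgets where it came from. The encoding makes the way back unique.

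Fix a sufficiently large integer $h$ and put
\[
G=2^h,\qquad\Delta=G^4,\qquad r=4h+1,\qquad m=3r,\qquad g=G^{r-1},\qquad\alpha=2^{-(\Delta+5)g}.
\]
These are constants. Each level of the encoding will multiply the hardness by $G/2$ and the program size by only $O(h^2)$.

\subsection{From Bits to Sparse Columns}

A \emph{channel} is a triple $c=(i,j,s)\in[m]\times[h]\times\{0,1\}$. A \emph{column} has one binary \emph{cell} for every channel $c$ and every $d\in[\Delta]$.

\begin{encodingrule}\label{rule:column}
Applicable to a bit $b$. Choose uniformly random \emph{shares} $b_1,\dots,b_m$ with $b_1\oplus\dots\oplus b_m=b$. In every channel $(i,j,b_i)$, set each cell to $1$ independently with probability $1/\Delta$. Set all other cells to $0$.
\end{encodingrule}

Let $D_b$ be the resulting distribution. A function of a column is \emph{light} if it depends on at most $4G$ cells of each channel. After a tiny perturbation, light functions cannot distinguish $D_0$ from $D_1$ at all.

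\begin{lemma}\label{lem:column}
There are distributions $\nu_0,\nu_1$ on columns and a number $t_0\in[0,G^{-m}]$ such that every light function has the same expectation under $(1-t_0)D_0+t_0\nu_0$ and $(1-t_0)D_1+t_0\nu_1$.
\end{lemma}
\begin{proof}
Let $K=8hG$. Let $\mu_s$ be the distribution of the $2h\Delta$ cells of one share, given that the share is $s$. Let $f$ be a polynomial of degree at most $K$ in these cells. If we replace the probability $1/\Delta$ by a variable $q\in[0,1]$, the expectation of $f$ becomes a polynomial in $q$ of degree at most $K$, bounded by $\|f\|$. Fact~\ref{fact:markov} with $j=1$ gives
\[
|\mathbb E_{\mu_s}f-f(0)|\le2K^2\|f\|/\Delta\le\|f\|/G,
\]
where we used $128h^2\le G$. Thus $(\mu_0-\mu_1)/2$, as a functional on polynomials of degree at most $K$, has norm at most $1/G$. By the Hahn--Banach theorem it agrees on these polynomials with a signed measure $\xi$ of $\ell_1$-norm at most $1/G$. Taking $f=1$ shows that $\xi$ has total mass zero.

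Summing over the shares gives $D_0-D_1=2\big((\mu_0-\mu_1)/2\big)^{\otimes m}$. A light function depends on at most $K$ cells of each share, so $D_0-D_1$ and $2\xi^{\otimes m}$ agree on it. Splitting into positive and negative parts, write $2\xi^{\otimes m}=\theta(\nu_1-\nu_0)$ with distributions $\nu_0,\nu_1$ and $\theta=\|\xi\|_1^m\le G^{-m}$. Then $D_0+\theta\nu_0$ and $D_1+\theta\nu_1$ agree on light functions. Take $t_0=\theta/(1+\theta)$.
\end{proof}

\subsection{From Columns to Masked Tables}

Permutations $\sigma_1,\dots,\sigma_\Delta$ of $[n]$ define a $\Delta$-regular bipartite multigraph on $n$ \emph{columns} and $n$ \emph{rows}, in which the edge $(v,d)$ joins column $v$ to row $\sigma_d(v)$.

\begin{lemma}\label{lem:sparse}
The permutations can be chosen so that every set $H$ of at most $\alpha n$ edges touches at least $(1-1/g)|H|$ vertices.
\end{lemma}
\begin{proof}
Choose them independently and uniformly. A violation gives a set of $s\le\alpha n$ vertices that spans at least $(1+1/g)s$ edges. There are at most $(2en/s)^s$ such vertex sets, and at most $2^{\Delta s}$ sets of edges at their columns. Any $t$ specified edges all end in at most $s$ specified rows with probability at most $(s/n)^t$. So the probability of a violation is at most
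\[
\sum_{1\le s\le\alpha n}\big(2e\,2^\Delta(s/n)^{1/g}\big)^s\le\sum_{s\ge1}(e/16)^s<1.\qedhere
\]
\end{proof}

We fix such permutations from now on.

\begin{lemma}\label{lem:heavy}
Let $F$ be a set of edges and $R$ a set of rows. Let $H$ consist of $F$ and all edges at $R$, and assume $|H|\le\alpha n$. Let $a$ be $|R|$ plus the number of vertices of odd degree in $F$. Then at most $(a+|F|/g)/G$ columns have degree greater than $4G$ in $H$.
\end{lemma}
\begin{proof}
Obtain $H'$ from $H$ by deleting each edge outside $F$ whose column has degree one in $H$. A column of degree one in $H'$ has degree one in $F$. A row of degree one in $H'$ lies in $R$ or has degree one in $F$. So $H'$ has at most $a$ vertices of degree one.

Let $y$ be the number of columns of degree greater than $4G$. These keep their degree in $H'$. Summing over the vertices touched by $H'$, and using Lemma~\ref{lem:sparse} and $g\ge\Delta$, we get
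\[
(4G-1)y-a\le\sum_u(\deg_{H'}u-2)\le\frac{2|H'|}{g}\le\frac{2|F|}{g}+2|R|.
\]
Hence $3Gy\le3a+2|F|/g$.
\end{proof}

Every table gets an integer \emph{level}. Tables of level at most $0$ are \emph{input tables}. All others are replaced by their \emph{children}, as follows.

\begin{encodingrule}\label{rule:table}
Applicable to a table $x$ of level $\ell\ge1$. Apply Rule~\ref{rule:column} independently to every bit $x(v)$. Write $P_c(v,d)$ for the cell $(c,d)$ of column $v$, and view it as a label of the edge $(v,d)$. For every channel $c$ create
\begin{itemize}
\item independent, uniformly random \emph{key tables} $\kappa_c$ and $\kappa'_c$, of level $\ell-1$;
\item a \emph{flag table} $f_c$ of level $\ell-1$, with $f_c(u)=1$ iff exactly one edge at row $u$ has $P_c=1$;
\item for every $d\in[\Delta]$ a \emph{masked table} of level $\ell-r$, given by
\[z_{c,d}(v)=P_c(v,d)\oplus\kappa_c(v)\oplus\kappa'_c(\sigma_d(v)).\]
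\end{itemize}
\end{encodingrule}

The masked tables are numerous, so they get a lower level to keep the program small. This will be affordable because, without the keys, they only reveal parities along cycles.

We start with a single \emph{root} table of level $L$ and apply Rule~\ref{rule:table} exhaustively, with fresh randomness each time. The number and the levels of the resulting input tables do not depend on the random choices.

\subsection{From Masked Tables Back to Bits}

For every table $x$ and bit $b$ we define a program $\Test(x,b)$. For an input table it is the assertion $x(v)=b$. Otherwise we use the following pieces for each channel $c$. Semicolons denote sequential composition, and $\bigvee$ denotes parallel branches that share their start and their end node.
\begin{align*}
\mathrm{Out}_c&=\bigvee_{a,a'\in\{0,1\}}\Big[\Test(\kappa_c,a);\ \Big(\bigvee_{d\in[\Delta]}\big[\Test(z_{c,d},1\oplus a\oplus a');\ v\leftarrow\sigma_d(v)\big]\Big);\ \Test(\kappa'_c,a')\Big],\\
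\mathrm{Back}_c&=\bigvee_{a,a'\in\{0,1\}}\Big[\Test(\kappa'_c,a');\ \Big(\bigvee_{d\in[\Delta]}\big[v\leftarrow\sigma_d^{-1}(v);\ \Test(z_{c,d},1\oplus a\oplus a')\big]\Big);\ \Test(\kappa_c,a)\Big],\\
\mathrm{Trip}_c&=\mathrm{Out}_c;\ \Test(f_c,1);\ \mathrm{Back}_c.
\end{align*}
The $\Delta$ branches rejoin before the next key is tested, so the program forgets $d$.

The program $\Test(x,b)$ has nodes $(i,\pi)$ for $0\le i\le m$ and $\pi\in\{0,1\}$. It starts at $(0,0)$ and ends at $(m,b)$. For each channel $c=(i,j,s)$ and each $\pi$, a copy of $\mathrm{Trip}_c$ leads from $(i-1,\pi)$ to $(i,\pi\oplus s)$.

\begin{lemma}\label{lem:test}
Let $x$ be a table of level $\ell>-r$, with arbitrary contents.
\begin{enumerate}
\item For every outcome of the encoding, a run of $\Test(x,b)$ that starts with register value $v$ ends with $v$, and it exists only if $x(v)=b$.
\item For each $v$ with $x(v)=b$, such a run exists with probability at least $0.99$.
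\item $\Test(x,b)$ has size at most $\beta^{\ell+r}$, where $\beta=132mh\le2000h^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $\ell$. All claims are clear for $\ell\le0$.

For Item~1, a run of $\mathrm{Out}_c$ from $v$ verifies two key bits and a masked bit whose sum is $1$. So it crosses an edge $(v,d)$ with $P_c(v,d)=1$ and ends at $u=\sigma_d(v)$. The flag test certifies that this is the only edge at $u$ with $P_c=1$. A run of $\mathrm{Back}_c$ also crosses such an edge, so it returns to $v$. For $c=(i,j,s)$, the equation $P_c(v,d)=1$ implies that the $i$th share of $x(v)$ is $s$. A run of $\Test(x,b)$ therefore verifies all shares and that their sum is $b$.

For Item~2, condition on the shares of all bits of $x$. Let $b_1,\dots,b_m$ be the shares of $x(v)$, and consider $c=(i,j,b_i)$. The cells of this channel are independent. Each is $1$ with probability at most $1/\Delta$, with equality in column $v$. So with probability at least
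\[
\Delta\cdot\tfrac1\Delta\big(1-\tfrac1\Delta\big)^{2(\Delta-1)}\ge e^{-2},
\]
some edge $(v,d)$ has $P_c=1$ while all other edges at its two endpoints have $P_c=0$. Then $\mathrm{Trip}_c$ has a run from $v$ as soon as four true statements pass their tests: two key bits, one masked bit, and one flag. Given the children of $x$, this happens with probability at least $0.96$ by induction. Thus the channel succeeds with probability at least $0.96e^{-2}>1/8$. Given the shares, different channels succeed independently. The probability that for some $i$ all $h$ channels fail is at most $m(7/8)^h\le0.01$.

For Item~3, there are $4mh$ copies of trips. Each has $17$ tests of level $\ell-1$, $8\Delta$ tests of level $\ell-r$, and $8\Delta$ moves. Since $\Delta=2^{r-1}\le\beta^{r-1}$, the size is at most
\[
4mh\big(17\beta^{\ell-1+r}+16\Delta\beta^{\ell}\big)\le132mh\,\beta^{\ell-1+r}=\beta^{\ell+r}.\qedhere
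\]
\end{proof}

\subsection{From Levels to Hardness}

For $0\le\ell\le L$, the \emph{frontier} $X_\ell$ consists of the tables that are present after all tables of level greater than $\ell$ have been replaced. So $X_L$ is the root, $X_0$ is the input, and $X_{\ell-1}$ arises from $X_\ell$ by applying Rule~\ref{rule:table} to the tables of level $\ell$.

A bit in a table of level $\ell$ has \emph{weight} $G^\ell$. A function has \emph{weighted degree} at most $W$ if it is a linear combination of functions that each depend on bits of total weight at most $W$. Equivalently, all its characters have weight at most $W$.

\begin{lemma}\label{lem:level}
Let $1\le\ell\le L$, let $WG^{r-\ell}\le\alpha n$, and put $J=\lfloor W/G^\ell\rfloor$. Let $p$ be a function of $X_{\ell-1}$ of weighted degree at most $W$. For every value of $X_\ell$, let $\bar p(X_\ell)$ be the expectation of $p$ over the applications of Rule~\ref{rule:table} at level $\ell$. Then some function $p'$ of $X_\ell$ of weighted degree at most $2W$ satisfies
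\[
\|p'-\bar p\|\le2\|p\|\,G^{-J-1}.
\]
\end{lemma}
\begin{proof}
We \emph{(i)} average over the keys, \emph{(ii)} perturb the columns, and \emph{(iii)} remove the perturbation by truncation.

\emph{(i)} Let $X'$ be the tables of $X_\ell$ of level below $\ell$. Let $Y$ be an arbitrary assignment to the cells of all tables of level $\ell$. Together with the keys, $Y$ determines the children of these tables. Let $Q(Y,X')$ be the average of $p$ over the keys. Then $|Q|\le\|p\|$ for \emph{all} $Y$ and $X'$.

Consider one character of $p$. It is a character $\chi(X')$ times one factor for every table of level $\ell$ and every channel. Such a factor involves the masked bits of a set $F$ of edges, the flags of a set $R$ of rows, and some key bits. After substituting the definition of the masked bits, its average over the keys is zero unless its key bits are exactly those of the vertices of odd degree in $F$. In that case the average depends only on the cells of the set $H$ of Lemma~\ref{lem:heavy}, and in the notation of that lemma the factor has weight
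\[
\omega=aG^{\ell-1}+|F|G^{\ell-r}.
\]
Since $\Delta\le G^{r-1}$, we have $|H|\le|F|+\Delta|R|\le\omega G^{r-\ell}\le\alpha n$. So the lemma applies, and at most $(a+|F|/g)/G=\omega/G^\ell$ columns have degree greater than $4G$ in $H$. Call a column of a table \emph{heavy} for the character if this happens in some channel.

Summing over the factors, $Q$ is a linear combination of terms $\chi(X')\phi(Y)$ with the following properties:
\begin{enumerate}
\item[(a)] $\phi$ depends on at most $WG^{r-\ell}$ cells;
\item[(b)] the weight of $\chi$, plus $G^\ell$ times the number of heavy columns, is at most $W$;
\item[(c)] as a function of any one column that is not heavy, with the others fixed, $\phi$ is light.
\end{enumerate}

\emph{(ii)} For $t\in[0,1]$, sample the columns independently, using $(1-t)D_b+t\nu_b$ for a column whose bit in $X_\ell$ is $b$. Let $\Psi(X_\ell,t)$ be the expectation of $Q$. Then $\Psi(X_\ell,0)=\bar p(X_\ell)$ and $|\Psi|\le\|p\|$. By~(a), $\Psi$ is a polynomial in $t$ of degree at most $WG^{r-\ell}\le G^r(J+1)$. Write
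\[
\Psi(X_\ell,t)=\sum_ja_j(X_\ell)(t-t_0)^j.
\]

Put $M_b=(1-t_0)D_b+t_0\nu_b$, so that a column has distribution $M_b+(t-t_0)(\nu_b-D_b)$. The contribution of a term $\chi\phi$ to $a_j$ is a sum over sets $S$ of $j$ columns. In the summand for $S$, the function $\phi$ is integrated against $\nu_b-D_b$ on the columns in $S$ and against $M_b$ on the others. By~(c) and Lemma~\ref{lem:column}, this integral does not depend on the bit of any column that is neither heavy nor in $S$. By~(b), $a_j$ therefore has weighted degree at most $W+jG^\ell$.

\emph{(iii)} Let $p'=\sum_{j\le J}a_j(-t_0)^j$. Its weighted degree is at most $W+JG^\ell\le2W$. Since $t_0\le G^{-3r}\le G^{-1}/(eG^r)^2$, Lemma~\ref{lem:trunc} with $\Lambda=G^r$, $\rho=1/G$, and $t=0$ gives the error bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:program}]
Let $L$ be the largest integer for which $T=\frac12(G/2)^L$ satisfies $TG^r\le\alpha n$. For large $w$ we have $1\le L\le w/(h-1)$, and $T\ge c2^w$ for a constant $c>0$ that depends only on $h$. The program is $\Test(x,1)$ for the root $x$. By Lemma~\ref{lem:test}, its size is at most $(2000h^2)^{w/(h-1)+r}$. This is at most $2^{\varepsilon w}$ if first $h$ and then $w$ is large enough.

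The two input distributions are the encodings of the all-zero root and of the all-one root. By Lemma~\ref{lem:test}, the program never accepts the first, and it accepts the second with probability at least $0.99$.

Let $p_0$ be a polynomial in the input bits with degree at most $T$ and $\|p_0\|\le1$. Input bits have weight at most $1$, so its weighted degree is at most $T$. For $\ell=1,\dots,L$, apply Lemma~\ref{lem:level} to $p_{\ell-1}$ with $W=2^{\ell-1}T$, and call the result $p_\ell$. This is allowed because $WG^{r-\ell}\le TG^r\le\alpha n$. In step $\ell$ we have
\[
J=\big\lfloor\tfrac14(G/2)^{L-\ell}\big\rfloor\ge L-\ell.
\]
Inductively $\|p_\ell\|\le2$, since the errors sum to at most $\sum_{\ell}4G^{-(L-\ell)-1}\le8/G$.

The function $p_L$ has weighted degree at most $2^LT=G^L/2$, while each bit of the root has weight $G^L$. Hence $p_L$ is constant. For every root, the expectation of $p_0$ is within $8/G$ of this constant, and $16/G\le0.1$.
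\end{proof}

\subsection{From Programs to Formulas}

\begin{lemma}\label{lem:formula}
The acceptance problem of a program of size $S$ projects to the satisfiability of a black-box formula of size $S\cdot\poly(w,\log S)$ and pathwidth $w+2\log S+O(\log w)$.
\end{lemma}
\begin{proof}
Replace every move by flips, using Fact~\ref{fact:benes}. This leaves $S'\le2wS$ instructions and at most $2S'$ relevant nodes. Sort the instructions by a topological order of their tails, so that every path uses them in increasing order.

For $0\le i\le S'$ introduce $\lceil\log2S'\rceil$ variables that encode a node $q_i$. Fix $q_0$ to the start and $q_{S'}$ to the end. For each $i\ge1$ introduce a variable $y_i$, which says that instruction $i$ is executed. Clauses state that $y_i$ forces $q_{i-1}$ and $q_i$ to be the tail and the head of the instruction, and that $\neg y_i$ forces $q_i=q_{i-1}$.

The register is a tuple $v$ of $w$ variables, initially unconstrained. For an assertion $z(v)=b$, add a variable $a_i$, the black box $a_i=z(v)$, and the clause $y_i\to(a_i=b)$. For a flip $v_j\leftarrow v_j\oplus f(v)$, add variables $a_i$ and $v_j'$, the black box $a_i=f(v)$, and clauses for $v_j'=v_j\oplus(y_i\wedge a_i)$. From then on $v_j'$ takes the place of $v_j$ in the tuple.

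The formula is satisfiable iff the program has a run. Every entry of a truth table is a constant or a literal of an input bit. The $i$th bag contains the current tuple, $y_i$, $a_i$, the variable $v_j'$ if there is one, and the variables of $q_{i-1}$ and $q_i$. These bags form a path decomposition of width at most $w+2+2\lceil\log2S'\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Assume $\varepsilon<1$ and let $w=\lfloor(1-\varepsilon/2)k\rfloor$. Apply Theorem~\ref{thm:program} with $\varepsilon/8$, and then Lemma~\ref{lem:formula}. For large $k$ the width is at most $(1+\varepsilon/4)w+O(\log w)\le k$ and the size is at most $2^{\varepsilon k}$. The formula is $T$-hard with $T=\Omega(2^w)$, which exceeds $2\cdot2^{(1-\varepsilon)k}$.
\end{proof}

\section{Intermezzo: Polynomial Size for Treewidth}\label{sec:tree}

At a branching node of a tree decomposition the register can be copied, so no return trip is needed. This allows much larger search problems and only logarithmically many levels. In this section let $w$ be large and put
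\[
\gamma=\lceil w/\log w\rceil,\qquad\Gamma=2^\gamma,\qquad B=\Gamma^4,\qquad L=\lfloor w/\gamma\rfloor-9,\qquad T=\Gamma^L/2.
\]
Then $2^{w-10\gamma-1}\le T\le n/(2^{11}B^2)$. For permutations $\pi_1,\dots,\pi_5$ of $\{0,1\}^w$, let $h_i(v)\in[n/B]$ be $\pi_i(v)$ without its last $\log B$ bits.

\begin{lemma}\label{lem:unique}
The permutations can be chosen so that for every $S\subseteq[n]$ with $|S|\le T$, there are at least $|S|$ pairs $(i,u)$ for which exactly one $v\in S$ has $h_i(v)=u$.
\end{lemma}
\begin{proof}
Choose the permutations at random, let $s=|S|\geq1$, and reveal the $5s$ pairs $(i,h_i(v))$ one by one. Each repeats an earlier pair with conditional probability at most $sB/(n-s)\le2sB/n$. If there are at most $2s$ repetitions, then there are at least $3s$ distinct pairs, of which at least $s$ occur exactly once. So the failure probability is at most
\[
\sum_{s=1}^{T}(en/s)^s\,2^{5s}(2sB/n)^{2s}=\sum_{s=1}^T(128e\,sB^2/n)^s\le\sum_{s\ge1}(e/16)^s<1.\qedhere
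\]
\end{proof}

\begin{encodingrule}\label{rule:tree}
Applicable to a table $x$ of level $\ell\ge1$. Choose independent, uniformly random keys $\kappa_1,\dots,\kappa_5\colon[n/B]\to\{0,1\}$. Create the \emph{masked table}
\[z_x(v)=x(v)\oplus\kappa_1(h_1(v))\oplus\dots\oplus\kappa_5(h_5(v)).\]
For $i\in[5]$ and $s\in\{0,1\}$, create a table $P_{i,s}$ of level $\ell-1$, indexed by $[n/B]\times[B]$. Its bits $P_{i,s}(u,y)$ are independent. They are $1$ with probability $\Gamma^{-3}$ if $\kappa_i(u)=s$, and they are $0$ otherwise.
\end{encodingrule}

We apply this rule exhaustively to a root of level $L$. The input consists of all masked tables and all tables of level $0$. The keys are discarded.

\begin{lemma}\label{lem:treehard}
Let $p$ be a polynomial in the input bits of degree at most $T$, with $\|p\|\le1$. Then its expectations for any two roots differ by $O(L/\Gamma)$.
\end{lemma}
\begin{proof}
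We construct functions $p_0=p,p_1,\dots,p_L$. The function $p_\ell$ will have degree at most $T/\Gamma^\ell$ in the tables of level $\ell$, and degree at most $T$ in its other arguments, which are the masked tables $z_x$ with $x$ of level greater than $\ell$.

Given $p_{\ell-1}$, fix the masked tables and the keys of level $\ell$, and replace the probability $\Gamma^{-3}$ by $t\in[0,1]$. A product of $j$ distinct bits of level $\ell-1$ has expectation $t^j$ times a function of at most $j$ key bits. So the expectation of $p_{\ell-1}$ is a polynomial in $t$ of degree at most $T/\Gamma^{\ell-1}$, bounded by $\|p_{\ell-1}\|$, whose $j$th coefficient has degree at most $j$ in the keys. Apply Lemma~\ref{lem:trunc} with $t_0=0$, $t=\Gamma^{-3}$, $\Lambda=\Gamma$, $\rho=e^2/\Gamma$, and $J=\lfloor T/\Gamma^\ell\rfloor$. Up to an error of $2e^2\|p_{\ell-1}\|/\Gamma$, the expectation is a function of degree at most $J$ in the keys and at most $T$ in the masked tables.

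Now substitute the definition of $z_x$ for the tables $x$ of level $\ell$, and let $p_\ell$ be the average over the keys. Consider a character that involves the set $S_x$ of positions of each $z_x$. Its average is zero unless it contains every key bit that masks exactly one position of $S_x$. In that case $\sum_x|S_x|\le J$ by Lemma~\ref{lem:unique}, and the average depends on the tables $x$ only through the positions $S_x$. So $p_\ell$ has the required degrees.

As $T/\Gamma^L<1$, the function $p_L$ is constant. All norms stay below $2$, and the errors sum to at most $4e^2L/\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Let $w=k-15$. For every table $x$ that has a level, we define a formula $\Phi_x(v,y)$, where $v$ is a tuple of $w$ variables and $y$ is one variable. At level $0$ it is the black box $y\to(x(v)=1)$. Otherwise it has fresh variables $s_1,\dots,s_5$ and the black box
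\[
y\to\big(z_x(v)\oplus s_1\oplus\dots\oplus s_5=1\big).
\]
For each of the ten pairs $(i,s)$ it also has the following parts:
\begin{itemize}
\item a fresh variable $y_{i,s}$ with the clause $(y\wedge(s_i=s))\to y_{i,s}$;
\item a chain of $2w-1$ flips that computes $\pi_i(v)$, with one fresh variable and one black box per flip;
\item the formula $\Phi_{P_{i,s}}(v',y_{i,s})$, where $v'$ is the resulting tuple with its last $\log B$ variables replaced by fresh ones.
\end{itemize}

For $y=0$ the formula is satisfiable for every $v$. For $y=1$, induction shows that it is satisfiable only if $x(v)=1$, because a $1$ in $P_{i,s}(u,\cdot)$ proves $\kappa_i(u)=s$. The converse holds if, in every application of the rule, each $P_{i,\kappa_i(u)}(u,\cdot)$ contains a $1$. This fails with probability at most $5\cdot10^Ln\,e^{-\Gamma}<0.01$. Let $\Phi$ be the formula of the root with $y=1$. Using the all-zero and the all-one root, Lemma~\ref{lem:treehard} shows that $\Phi$ is $T$-hard, and $T=2^{k-O(k/\log k)}$.

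For the decomposition, take a bag with $v$, $y$, and all $s_i$ and $y_{i,s}$. It has $w+16$ variables. For each $(i,s)$ attach a path of bags that keeps $y_{i,s}$ and changes the tuple one variable at a time. These bags have at most $w+2$ variables. Attach the decomposition of $\Phi_{P_{i,s}}$ at the end of the path. The width is $w+15=k$. Since $L\le\log w$, the size is $O(10^Lw^2)=O(k^6)$.
\end{proof}

\section{Reachability and Annealing via Hard Programs}\label{sec:apps}

\begin{proof}[Proof of Theorem~\ref{thm:reach}]
Take the program of Theorem~\ref{thm:program} for a small $\eta>0$ in place of $\varepsilon$. It has size $S\le2^{\eta w}$ and at most $2S$ relevant nodes.

\emph{Item 1.} Create a vertex for every pair of a node and a register value. Every instruction gives $2^w$ edges. Edges of moves are always present, and the edge of an assertion is present iff the assertion holds. Join $s$ to all pairs at the start node and all pairs at the end node to $t$. Subdivide parallel edges. The graph has $O(S2^w)$ edges and depth $O(S)$, and acceptance projects to reachability in it. Choose $w$ as large as the bound of $N$ edges allows, and $\eta$ small in terms of $\varepsilon$.

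\emph{Item 2.} Call the pairs of a node and a register value \emph{wires}. An instruction gives $2^w$ disjoint \emph{gates}, each from one wire to another, and a gate is open iff the corresponding edge above is present. Mark the wires of the start node. Process the instructions in the order of Lemma~\ref{lem:formula}, and let every open gate copy a mark from its first wire to its second. The program accepts iff a wire of the end node gets marked.

Let $M$ be the least even number with $M^{d-1}\ge2S2^w$. Place the wires on the sites of the mesh $[M]^{d-1}$, filling the remaining sites with dummy wires. Before each instruction, permute the wires so that every gate leads from a site to its successor along the first axis. Any permutation of the mesh can be carried out in $O_d(M)$ rounds, each of which swaps disjoint pairs of neighbors~\cite{ACG}. By splitting rounds, we may assume that each uses a single axis.

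We draw this process in the directed grid, with the last coordinate as time. Site $y$ lies at position $4y+o$, for a common offset $o$. In each time step a wire makes at most one unit step in its hyperplane and then advances in time.

To draw a round along axis $i$, pick another axis $j\le d-1$, which exists as $d\ge3$. Split the wires into three classes: those that go backward, stay, and go forward. Move the classes by $0,1,2$ steps along $j$, then by $0,4,8$ steps along $i$, and finally by $2,1,0$ steps along $j$. Wires of one class move simultaneously. This performs the round in twelve time steps and increases $o$ by $4$ along $i$ and by $2$ along $j$.

The wires are vertex-disjoint. In the first and the last phase, they lie in distinct boxes of side four. In the middle phase, different classes have different $j$th coordinates modulo four, and wires of one class keep distance at least four.

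A gate is drawn as a path of four edges between its two wires, at a time when no wire moves. One of these edges is present iff the gate is open. We also include all edges within time $0$ and all edges after the last time step. Only the start wires are attached to the former, and only the end wires to the latter. All other edges are absent.

This projects acceptance to reachability in any grid of side $N\ge C_dSM$, for a constant $C_d$. As $SM=O_d(2^{w(1/(d-1)+2\eta)})$, choosing $w$ maximal and $\eta$ small enough gives hardness $\Omega(2^w)>2N^{d-1-\varepsilon}$.
\end{proof}

Quantum annealers run in continuous time, and continuous queries are known to be hardly stronger than discrete ones~\cite{CGMSY}. For our formulas there is a direct argument. Let $\Pi_j$ be the projector onto the assignments that violate the $j$th black box. An \emph{annealer} evolves a finite system, which may include auxiliary qubits, for time $\tau$ under
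\[
H_0(t)+\sum_jg_j(t)\Pi_j,\qquad|g_j(t)|\le1,
\]
and then measures. The initial state, $H_0$, the $g_j$, and the measurement are independent of the truth tables and otherwise arbitrary. In particular, $H_0$ may contain any \Lang{qubo} encoding of the clauses.

\begin{corollary}\label{cor:anneal}
For every $\varepsilon>0$ and all sufficiently large $k$ there is a black-box formula of pathwidth at most $k$ and size at most $2^{\varepsilon k}$ on which every annealer needs time $\tau\ge2^{(1-\varepsilon)k}$ to decide satisfiability with error at most $1/3$.
\end{corollary}
\begin{proof}
Take the formula $\Phi$ from the proof of Theorem~\ref{thm:path} for $\varepsilon/3$. It is $2^{(1-\varepsilon/3)k}$-hard. Expand the final state as a Dyson series in the interaction picture of $H_0$. The term of order $i$ has norm at most $(|\Phi|\tau)^i/i!$, and its entries are polynomials of degree at most $i$ in the truth tables. Truncating at order $O(|\Phi|\tau+1)$ changes the state by at most $0.01$.

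So the acceptance probability is within $0.03$ of a polynomial $p$ of degree $O(|\Phi|\tau+1)$. The expectations of $p/1.03$ on the two hard distributions differ by more than $0.1$. Hence this degree exceeds $2^{(1-\varepsilon/3)k}$, and the claim follows from $|\Phi|\le2^{\varepsilon k/3}$.
\end{proof}

\section{Conclusion and Future Research}

In the black-box model, the classical base $2$ for pathwidth and treewidth is also the quantum base. Table~\ref{tab} contrasts this with the parameters for which quantum algorithms gain a square root. A quantum algorithm that solves explicit \Lang{maxsat} instances in time $(2-\delta)^k\poly(|\varphi|)$ is not excluded, but it cannot work for black-box constraints. It would have to exploit how the constraints are written down.

\begin{table}[htbp]
\centering
\caption{The optimal base $c$ in query bounds $c^k\poly(|\Phi|)$ for the satisfiability of black-box formulas.}\label{tab}
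\begin{tabular}{lccl}
\toprule
Parameter $k$ & Classical & Quantum & Source of the quantum bound\\
\midrule
number of variables & $2$ & $\sqrt2$ & \cite{Grover,BBBV}\\
treedepth & $2$ & $\sqrt2$ & \cite{Reichardt,BBBV}\\
pathwidth & $2$ & $2$ & Theorem~\ref{thm:path}\\
treewidth & $2$ & $2$ & Theorems~\ref{thm:path} and~\ref{thm:tree}\\
\bottomrule
\end{tabular}
\end{table}

Our formulas of small pathwidth have size $2^{\varepsilon k}$. This suffices for Corollary~\ref{cor:maxsat}, but it is much larger than the size we achieve for treewidth.

\begin{openproblem}
Are there black-box formulas of pathwidth $k$ and size $\poly(k)$ that require $2^{k-o(k)}$ quantum queries?
\end{openproblem}

The hard truth tables are random objects, and we give no short description of them.

\begin{openproblem}
Does a standard complexity or cryptographic assumption exclude quantum time $(2-\delta)^k\poly(|H|)$ for explicit \Lang{qubo} instances $H$ of treewidth $k$?
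\end{openproblem}

\begin{thebibliography}{99}\small
\bibitem{Survey} A. Abbas et al. Challenges and opportunities in quantum optimization. arXiv:2312.02279.
\bibitem{ACG} N. Alon, F. R. K. Chung, R. L. Graham. Routing permutations on graphs via matchings. \emph{SIAM J. Discrete Math.} 7(3), 1994.
\bibitem{A20} A. Ambainis, K. Balodis, J. Iraids, K. Khadiev, V. K\c{l}evickis, K. Pr\=usis, Y. Shen, J. Smotrovs, J. Vihrovs. Quantum lower and upper bounds for 2D-grid and Dyck language. \emph{MFCS} 2020. arXiv:2007.03402.
\bibitem{A19} A. Ambainis, K. Balodis, J. Iraids, M. Kokainis, K. Pr\=usis, J. Vihrovs. Quantum speedups for exponential-time dynamic programming algorithms. \emph{SODA} 2019. arXiv:1807.05209.
\bibitem{BGH} M. Bannach, J. Grover, M. Hecher. Strong structural bounds for MaxSAT: The fine details of using neuromorphic and quantum hardware accelerators. arXiv preprint, December 2024.
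\bibitem{BBCMW} R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. \emph{J. ACM} 48(4), 2001.
\bibitem{BR} A. Belovs, B. W. Reichardt. Span programs and quantum algorithms for $st$-connectivity and claw detection. \emph{ESA} 2012.
\bibitem{Benes} V. E. Bene\v{s}. \emph{Mathematical Theory of Connecting Networks and Telephone Traffic.} Academic Press, 1965.
\bibitem{BBBV} C. H. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.} 26(5), 1997.
\bibitem{BIVW} A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. \emph{CRYPTO} 2016.
\bibitem{BPS} H. Buhrman, S. Patro, F. Speelman. A framework of quantum strong exponential-time hypotheses. \emph{STACS} 2021.
\bibitem{BT} M. Bun, J. Thaler. A nearly optimal lower bound on the approximate degree of $\mathrm{AC}^0$. \emph{FOCS} 2017.
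\bibitem{CVZZ} S. Caroppo, J. Vihrovs, D. Zajakina, A. Zajakins. Quantum time-space tradeoffs for exponential dynamic programming. arXiv:2604.02233.
\bibitem{CGMSY} R. Cleve, D. Gottesman, M. Mosca, R. D. Somma, D. Yonge-Mallo. Efficient discrete-time simulations of continuous-time quantum query algorithms. \emph{STOC} 2009.
\bibitem{DH} C. D\"urr, P. H\o yer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014.
\bibitem{Grover} L. K. Grover. A fast quantum mechanical algorithm for database search. \emph{STOC} 1996.
\bibitem{IY} Y. Iwata, Y. Yoshida. On the equivalence among problems of bounded width. \emph{ESA} 2015. arXiv:1509.01014.
\bibitem{JJKP} M. Jarret, S. Jeffery, S. Kimmel, A. Piedrafita. Quantum algorithms for connectivity and related problems. \emph{ESA} 2018.
\bibitem{KPV} V. K\c{l}evickis, K. Pr\=usis, J. Vihrovs. Quantum speedups for treewidth. arXiv:2202.08186.
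\bibitem{Lampis} M. Lampis. The primal pathwidth SETH. \emph{SODA} 2025. arXiv:2403.07239.
\bibitem{Reichardt} B. W. Reichardt. Reflections for quantum query algorithms. \emph{SODA} 2011.
\bibitem{Rivlin} T. J. Rivlin. \emph{Chebyshev Polynomials.} Second edition, Wiley, 1990.
\bibitem{Robust} A. A. Sherstov. Making polynomials robust to noise. \emph{Theory of Computing} 9, 2013.
\bibitem{Sherstov} A. A. Sherstov. The approximate degree of DNF and CNF formulas. \emph{STOC} 2022. arXiv:2209.01584.
\bibitem{Siegel} A. Siegel. On universal classes of extremely random constant-time hash functions. \emph{SIAM J. Comput.} 33(3), 2004.
\end{thebibliography}
\end{document}
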